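\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{corollary}{Corollary}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Rows}{\mathbf{Rows}}
\begin{document}

\title{A short proof of the LSU factorization\\
over a commutative domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Malaschonok's LSU factorization writes a square matrix $A$ over a
commutative domain as $A=LSU$. Here $L$ and $U$ are nonsingular triangular
matrices whose elements are minors of $A$ (up to sign, with $0$ and $1$
admitted), and $S$ is a weighted permutation with $\mathrm{rank}(A)$ nonzero
elements, each the inverse of a product of two minors. We give a short,
self-contained proof that this factorization exists and has the complexity
of matrix multiplication. The factors and the inverses of $L$ and $U$ are
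read off from one elimination in $A$ bordered by identity matrices. If the
order $n$ is a power of two and a matrix product costs $\sim\gamma n^\beta$
operations, $2<\beta\le3$, they are computed in at most
$(16\gamma/(2^\beta-4)+o(1))n^\beta$ operations in the domain, all divisions
being exact. The original bound has $29$ in place of $16$.
\end{abstract}

\section{Introduction}

LU factorization needs permutations when leading minors vanish, and it
creates fractions when the elements come from a domain. The LSU factorization
of Malaschonok \cite{LSU} confines both to a middle factor $S$. It exists for
every square matrix over a commutative domain, comes with the inverses of its
triangular factors and a pseudoinverse, and has the complexity of matrix
multiplication.

The proof in \cite{LSU} uses four recursive calls, a chain of five block
decompositions and separate formulas for the inverse factors. It refers to
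\cite{LDU} for the fact that the intermediate blocks consist of minors. The
earlier papers \cite{M13,MS15} have a shorter recursion when the leading
minors are nonzero, and treat other matrices by case distinctions on zero and
singular blocks. The analogue over a field is the LEU factorization
\cite{LEU}, studied in the parallel setting in \cite{ET}. Dumas, Pernet and
Sultan \cite{DPS} derive it from a PLUQ factorization with suitable pivots.
Their result can be combined with the fraction-free LU factorization of
\cite{ZJ,J} to obtain $L,S,U$. That route passes through permuted factors, and
needs further arguments for the integrality of the inverse factors and of a
fast algorithm.

We apply a single elimination to $A$ bordered by two identity matrices. The
sum of its steps is a block identity whose blocks are the three equations of
the LSU theorem. The lower border also contains the transformation matrices of
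the fast algorithm. Hence one lemma on minors settles every question of
integrality, and the recursion has two calls and two matrix products, whatever
the ranks of the blocks.

The tools are known. The elimination step is Wedderburn's rank reduction
\cite{W}, and Lemma~\ref{minors} is the determinant formula behind Bareiss's
method \cite{B}. Bordering by identities is a classical way to invert a matrix
\cite{F}. The pivot rule is the lexicographic rule of \cite{DPS}. Halving in
one dimension goes back to \cite{BH,IMH}, and our recursion is a transposed,
permutation-free form of Storjohann's fraction-free Gauss--Jordan recursion
\cite[Ch.~2]{St}. Our contribution is the short proof obtained by using these
tools on the bordered matrix. It relies on no result of the cited papers.

Two side statements of \cite{LSU} need correction: the integrality of the
inverse factors in its auxiliary problem, as used in its recursion
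(Section~\ref{alpha}), and a remark on the cost for small rank
(Section~\ref{cost}). In both cases we show what fails and prove a corrected
version. Neither affects the main theorem.

\section{Initial statement of the problem}

Throughout, $R$ is a commutative domain with field of quotients $F$, and
$A\in R^{n\times n}$ has rank $r$. Minors are taken up to sign, the empty minor
is $1$, and $0$ is admitted as a minor. The zeros and ones in the triangular
factors make these conventions necessary.

The problem is to find nested nonzero minors $d_0=1,d_1,\dots,d_r$ of $A$,
with $d_k$ of order $k$, and a factorization $A=LSU$. The factors $L$ and $U$
must be nonsingular, triangular and composed of minors of $A$. The nonzero
elements of $S$ must be $(d_{k-1}d_k)^{-1}$, $1\le k\le r$.

\section{Preliminaries}

\subsection{Weighted permutations}

A \emph{weighted permutation} is a square matrix $S$ over $F$ with at most one
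nonzero element in each row and each column. Following \cite{LSU}, let $\bar S$
have an identity block where the zero rows of $S$ meet its zero columns, and
zeros elsewhere. Then
$$\bar I=\bar S\bar S^T,\qquad \bar J=\bar S^T\bar S$$
are the diagonal $0$--$1$ matrices that mark the zero rows and the zero columns
of $S$, and $S\bar S^T=\bar S^TS=0$. Let $S^+$ be the transpose of $S$ with its
nonzero elements inverted. We write $\Id$ for an identity matrix and $e_j$ for
its $j$th column.

\subsection{The bordered matrix}

We write $B[i_1,\dots,i_k;\,j_1,\dots,j_k]$ for the determinant formed from the
listed rows and columns of $B$, in the listed order. Repetitions are allowed.
The \emph{bordered matrix} of $A$ is
$$B_0=\begin{bmatrix}A&\Id\\ \Id&0\end{bmatrix}.$$

\begin{property}\label{border}
Every minor of $B_0$ is a minor of $A$.
\end{property}

{\bf Proof.}
Each of the last $n$ rows and the last $n$ columns has a single nonzero
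element, equal to $1$. Expand the minor along such rows and columns until none
is left or the result is $0$. $\square$

\section{Statement of the problem}

\subsection{The factorization theorem}

\begin{theorem}\label{main}
For every $A\in R^{n\times n}$ of rank $r$ there are nested nonzero minors
$d_0=1,d_1,\dots,d_r$ of orders $0,1,\dots,r$, a weighted permutation $S$ whose
nonzero elements are $(d_{k-1}d_k)^{-1}$, $1\le k\le r$, and nonsingular
matrices $L,U,M,W\in R^{n\times n}$ such that, with
$\widehat S=(S+\bar S)/d_r$,
\begin{gather}
LSU=A,\qquad L\widehat SM=\Id,\qquad W\widehat SU=\Id,\label{three}\\
L\bar I=\bar I,\qquad \bar JU=\bar J.\label{norm}
\end{gather}
The matrix $L$ is lower triangular, $U$ is upper triangular, and their elements
are minors of $A$. Each element of $M$ and $W$ is a product of two minors
of~$A$.
\end{theorem}

We prove this in Section~\ref{construction}. The cost of computing the factors
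is bounded in Theorem~\ref{fast}.

\subsection{Inverse and pseudoinverse matrices}

Put $P=WSM/d_r^2$. Since $S^+\bar S=\bar SS^+=0$, we have
$\widehat SS^+\widehat S=S/d_r^2$. Thus \eqref{three} gives
$$P=(W\widehat S)\,S^+(\widehat SM)=U^{-1}S^+L^{-1}.$$
From $SS^+S=S$ and $S^+SS^+=S^+$ we get $APA=A$ and $PAP=P$. In particular,
$P=A^{-1}$ if $r=n$.

\section{Construction of the factorization}\label{construction}

\subsection{Elimination in the bordered matrix}

We construct matrices $B_0,B_1,\dots$ over $F$, starting with $d_0=1$. Let $A_k$
be the upper left $n\times n$ block of $B_k$. If $A_{k-1}\ne0$, take as
\emph{pivot} the first nonzero element of its first nonzero row, in position
$(i_k,j_k)$. Let $c_k$ be column $j_k$ and $u_k$ be row $i_k$ of
$d_{k-1}B_{k-1}$, and let $d_k\ne0$ be their common element. Put
\begin{equation}\label{step}
B_k=B_{k-1}-\frac{c_ku_k}{d_{k-1}d_k}.
\end{equation}
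This step subtracts multiples of row $i_k$ from all rows, itself included, so
as to clear column $j_k$. Row $i_k$ and column $j_k$ become zero. Zero rows and
columns of $B_{k-1}$, and of $A_{k-1}$, stay zero. Hence $i_1<i_2<\cdots$, the
$j_k$ are distinct, and the process ends with $A_r=0$ after some number
$r\le n$ of steps. We shall see that this number is the rank.

\begin{lemma}\label{minors}
For $0\le k\le r$ and all $i,j$,
$$(d_kB_k)_{ij}=B_0[i_1,\dots,i_k,i;\,j_1,\dots,j_k,j].$$
Consequently, all elements of the matrices $d_kB_k$ and of the vectors
$c_k,u_k$ are minors of $A$, and $d_k=A[i_1,\dots,i_k;\,j_1,\dots,j_k]$.
\end{lemma}

{\bf Proof.}
The pivot of step $l$ is $d_l/d_{l-1}$. Clearing the first column of a
determinant with its first row gives
\begin{multline*}
B_{l-1}[i_l,\dots,i_k,i;\,j_l,\dots,j_k,j]\\
=\frac{d_l}{d_{l-1}}\,B_l[i_{l+1},\dots,i_k,i;\,j_{l+1},\dots,j_k,j].
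\end{multline*}
Apply this for $l=1,\dots,k$. The consequences follow from
Property~\ref{border} and the definitions of $c_k,u_k,d_k$. $\square$

\subsection{The factors}

{\bf Proof of Theorem~\ref{main}.}
Let $S$ have the element $(d_{k-1}d_k)^{-1}$ in position $(i_k,j_k)$, and zeros
elsewhere. Make $c_k$ column $i_k$ of a $2n\times n$ matrix
$\left[\begin{smallmatrix}L_0\\W_0\end{smallmatrix}\right]$, make $u_k$ row
$j_k$ of an $n\times2n$ matrix $[\,U_0\ M_0\,]$, and fill the other places with
zeros. The sum of the equations \eqref{step} is
\begin{equation}\label{key}
\begin{bmatrix}A&\Id\\ \Id&0\end{bmatrix}
=\begin{bmatrix}L_0\\W_0\end{bmatrix}S\begin{bmatrix}U_0&M_0\end{bmatrix}
+\begin{bmatrix}0&Y\\Z&*\end{bmatrix},
\end{equation}
where the last term is $B_r$. Its rows $i_k$ and columns $j_k$ are zero, so
$\bar IY=Y$ and $Z\bar J=Z$. Define
\begin{equation}\label{factors}
\begin{aligned}
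L&=L_0+\bar I,&\quad M&=d_r(M_0+\bar S^TY),\\
U&=U_0+\bar J,&\quad W&=d_r(W_0+Z\bar S^T).
\end{aligned}
\end{equation}
In each sum the two terms occupy different rows or different columns. So
\eqref{norm} holds, and Lemma~\ref{minors} gives all the assertions about
minors.

The $k$th pivot has only zeros above it and to its left. Therefore the first
nonzero element of column $i_k$ of $L$, and of row $j_k$ of $U$, is $d_k$ and
lies on the diagonal. The other columns of $L$ and rows of $U$ are those of
$\Id$. Hence $L$ and $U$ are triangular and nonsingular.

We have $LS=L_0S$ and $SU=SU_0$, and \eqref{norm} gives $LY=Y$ and $ZU=Z$. Since
$\bar SM_0=W_0\bar S=0$, we also have
$$\widehat SM=SM_0+Y,\qquad W\widehat S=W_0S+Z.$$
Three blocks of \eqref{key} now read
\begin{align*}
A&=L_0SU_0=LSU,\\
\Id&=L_0SM_0+Y=L\widehat SM,\\
\Id&=W_0SU_0+Z=W\widehat SU.
\end{align*}
It follows that $M$ and $W$ are nonsingular, and that
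$\mathrm{rank}(A)=\mathrm{rank}(S)=r$. $\square$

\subsection{Matrices of surrounding minors}\label{alpha}

The recursion of \cite{LSU} passes through an auxiliary problem. We do not need
it, but for completeness we derive it from Theorem~\ref{main}.

Let a matrix $\mathcal M$ over $R$ have a corner block with determinant
$\alpha\ne0$. Let $A$ be a matrix of surrounding minors, obtained by adding one
row and one column to this block. The problem is to satisfy \eqref{three} and
\eqref{norm} with $\alpha LSU=A$ as the first equation, $d_0=\alpha$ and
$\widehat S=(\alpha S+\bar S)/d_r$. The form of $S$ and the triangularity of
$L,U$ are as before. The wording of \cite{LSU} takes $d_1,\dots,d_r$ to be
minors of $A$, while its recursion uses minors of $\mathcal M$. We treat both
readings, which coincide for $r=0$.

\begin{corollary}
(a) If $r\ge1$, there is a solution in which $d_1,\dots,d_r$ are nested minors
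of $A$ and $L,U,M,W$ are over $R$.

(b) There is a solution in which the $d_k$ are nested minors of $\mathcal M$
containing the corner block, the elements of $L,U$ are minors of $\mathcal M$,
and $\alpha M,\alpha W$ are over $R$.
\end{corollary}

{\bf Proof.}
The matrix $A/\alpha$ lies in the Schur complement of the corner block. By
Schur's determinant formula, $\alpha$ times any minor of $A/\alpha$ is the
corresponding minor of $\mathcal M$ containing the block. In particular,
$\alpha$ divides all minors of $A$ of order at least $2$.

(a) Take the factors \eqref{factors} of $A$. Let $D$ be $\Id$ with $\alpha$ in
the diagonal positions $i_2,\dots,i_r$. Replace $L,S,W$ by
$LD^{-1},DS/\alpha,WD^{-1}$. Then $\widehat S$ becomes $D\widehat S$ and the
equations hold. Column $i_k$ of $L$ consists of minors of order $k$, and column
$i_k$ of $W$ is a multiple of $d_r$, so the divisions are exact.

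(b) Take the factors of $A/\alpha$ over $F$. Let $D$ and $D'$ be $\Id$ with
$\alpha$ in all diagonal positions $i_k$ and $j_k$, respectively. Replace
$d_k,L,S,U,M,W$ by $\alpha d_k$, $LD$, $S/\alpha^2$, $D'U$, $\alpha M$,
$\alpha W$. Then $\widehat S$ becomes
$D^{-1}\widehat S/\alpha=\widehat SD'^{-1}/\alpha$ and the equations hold. The
assertions about elements follow from those of Theorem~\ref{main} by Schur's
formula. $\square$

In reading (b) one cannot require $M$ itself to be over $R$, as \cite{LSU} does.
Take $R=\mathbb Z$, $\alpha=2$ and
$$\mathcal M=\begin{bmatrix}2&1&1\\1&1&0\\1&0&0\end{bmatrix},\qquad
A=\begin{bmatrix}1&-1\\-1&-1\end{bmatrix}.$$
Every choice has $|d_1|=|d_2|=1$, so $\det\widehat S=\pm2$. Then
$L\widehat SM=\Id$ has no integer solution.

\section{Algorithm of LSU factorization}

\subsection{Products of elimination steps}

Step \eqref{step} can be written as $B_k=B_{k-1}T_k$, where
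$T_k=\Id-e_{j_k}u_k/d_k$. For $0\le s\le t\le r$ put
$G_{s,t}=d_tT_{s+1}\cdots T_t$. Then, for $s\le l\le t$,
\begin{equation}\label{G}
B_sG_{s,t}=d_tB_t,\qquad G_{s,l}G_{l,t}=d_lG_{s,t}.
\end{equation}

\begin{lemma}\label{rows}
If $j\in\{j_{s+1},\dots,j_t\}$, then row $j$ of $G_{s,t}$ is row $n+j$ of
$d_tB_t$. Otherwise it is $d_te_j^T$. In particular, all elements of $G_{s,t}$
are minors of $A$.
\end{lemma}

{\bf Proof.}
We have $e_j^TT_k=e_j^T$ for $j\ne j_k$, which settles the second case. In the
first case $e_j^T$ is row $n+j$ of $B_0$ and is fixed by $T_1,\dots,T_s$. So it
is also row $n+j$ of $B_s$, and \eqref{G} applies. The last assertion follows
from Lemma~\ref{minors}. $\square$

\subsection{The recursive procedure}

From now on $n=2^p$. Other orders are handled by padding $A$ with zeros and
taking the leading blocks of the factors.

\medskip\noindent
{\bf Input:} a matrix $X$ with $2n$ columns and $h$ rows, $h$ a power of two,
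and a nonzero element $a\in R$.

\noindent
{\bf Output:} the pair $\Rows(X,a)$, defined as follows.

\smallskip\noindent
{\bf (1)} If $h=1$, record $X$ and $a$. If the first $n$ elements of $X$ are
zero, return $(a\Id,\,a)$. Otherwise let $b$ be the first nonzero element, in
position $j$, and return $(b\Id-e_jX,\,b)$.

\smallskip\noindent
{\bf (2)} If $h>1$, let $X'$ and $X''$ be the upper and lower halves of $X$.
Compute
\begin{align*}
(G',b)&=\Rows(X',\,a),\\
(G'',c)&=\Rows(X''G'/a,\,b),
\end{align*}
and return $(G'G''/b,\,c)$.

\begin{lemma}\label{correct}
Fix $h$ consecutive indices in $\{1,\dots,n\}$, $h$ a power of two. Suppose that
$s$ pivots lie above the rows with these indices and $t-s$ lie in them. Let $X$
consist of these rows of $d_sB_s$. Then $\Rows(X,d_s)=(G_{s,t},d_t)$. Every
recursive call has an input of the same form, and all divisions are exact
in~$R$.
\end{lemma}

{\bf Proof.}
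Let $h=1$. If the row contains a pivot, then $X=u_{s+1}$, $j=j_{s+1}$ and
$b=d_{s+1}$, so $b\Id-e_jX=G_{s,s+1}$. If it does not, then $s=r$ or the row lies
above row $i_{s+1}$. In either case this row of $A_s$ is zero, and the result is
$(G_{s,s},d_s)$.

Let $h>1$, and let $l$ pivots lie above $X''$. By induction
$(G',b)=(G_{s,l},d_l)$. By \eqref{G}, $X''G'/d_s$ consists of the corresponding
rows of $d_lB_l$. Hence $(G'',c)=(G_{l,t},d_t)$ by induction, and
$G'G''/b=G_{s,t}$ by \eqref{G}. Both quotients are over $R$ by
Lemmas~\ref{minors} and~\ref{rows}. $\square$

\subsection{Recovering the factors}

First run $\Rows([\,A\ \Id\,],1)$. It records all $u_k$, and with them
$i_k,j_k,d_k$. It also records each row without a pivot, as a row of some
$d_sB_s$ whose left half is zero. Later steps do not change this row of $B_s$,
so multiplying it by $d_r$ and dividing by $d_s$ gives the corresponding row of
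$[\,0\ \ d_rY\,]$. This determines $S$, $U$ and $M$ by \eqref{factors}.

Then run $\Rows([\,\widetilde A\ \Id\,],1)$, where the rows of $\widetilde A$
are the columns $j_1,\dots,j_r$ of $A$, in this order, followed by its other
columns. The bordered matrix of $\widetilde A$ is $B_0^T$, with the first $n$
rows and the last $n$ columns renumbered alike. We claim that after $k$ steps
it has become $B_k^T$, with the same renumbering. If this holds after $k-1<r$
steps, the first $k-1$ rows are zero. Row $k$ is column $j_k$ of $B_{k-1}$, whose
first nonzero element is in position $i_k$. So the same pivot is chosen, and the
step is the transpose of \eqref{step}. The second run therefore gives all $c_k$
and $d_rZ$, and hence $L$ and $W$.

\section{Complexity}\label{cost}

We count additions, subtractions, multiplications, exact divisions and zero
tests in $R$. The nonzero elements of $S$ are given by their denominators.

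\begin{theorem}\label{fast}
Suppose that two matrices of order $m$ over $R$ can be multiplied in
$\mu(m)=\gamma m^\beta+o(m^\beta)$ operations, where $2<\beta\le3$. For $n=2^p$,
the matrices $L,S,U,M,W$ of Theorem~\ref{main} can be computed in at most
$$\Big(\frac{16\gamma}{2^\beta-4}+o(1)\Big)n^\beta$$
operations. For $r\ge1$ the number of operations is also $O(n^2r^{\beta-2})$.
\end{theorem}

{\bf Proof.}
The calls with $h=1$ and the assembly of the factors cost $O(n^2)$. By
Lemma~\ref{rows} we can store $G_{s,t}$ as $d_t\Id+H$, where $H$ has at most
$t-s$ nonzero rows, in known positions.

Consider a call with $h=2m$, and write $G'=b\Id+H'$ and $G''=c\Id+H''$. Apart
from $O(mn)$ operations, it needs only the products $X''H'$ and $H'H''$. Omit
the zero rows of $H'$ and $H''$ and the matching columns of the left factors.
Each product then has sizes at most $m\times m$ by $m\times2n$, and costs at most
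$(2n/m)\mu(m)$. One run makes $n/(2m)$ such calls, which together cost
$2(n/m)^2\mu(m)+O(n^2)$. With $m=n/2^q$, the two runs cost at most
$$4\sum_{q=1}^{p}4^q\mu(n/2^q)+O(n^2\log n).$$
The first bound follows, since
$\sum_{q\ge1}(4/2^\beta)^q=4/(2^\beta-4)$.

For the second bound, let the rows of the call contain $\rho$ pivots. If
$\rho=0$, then $G'=G''=a\Id$ and the call needs no arithmetic. Otherwise the
inner dimension of both products is at most $\min(\rho,m)$. Cutting them into
square blocks of this order gives the cost $O(mn\rho^{\beta-2})$. For fixed $m$
the $n/(2m)$ values of $\rho$ add up to $r$. By concavity of $x^{\beta-2}$,
these calls together cost
$$O\big(mn\,(n/m)^{3-\beta}r^{\beta-2}\big)
=O\big(n^2r^{\beta-2}(m/n)^{\beta-2}\big).$$
The sum over $m=n/2,n/4,\dots$ is geometric. $\square$

A remark in \cite{LSU} states without proof a cost of order $rn^{\beta-1}$. This
agrees with Theorem~\ref{fast} when $\beta=3$ or $r$ is proportional to $n$. For
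$\beta<3$ and $r=1$ it is impossible, even if zero tests are free. Let $A$ be
the integer matrix of all ones, $n\ge2$. An algorithm that makes fewer than
$n^2/2$ arithmetic operations on $A$ uses some element in none of them. Changing
that element to $2$ alters no computed value and no zero test. So $S$ would
still have one nonzero element, although the rank has become $2$.

\section{Example}

We take the matrix used in \cite{LSU}:
$$A=\begin{bmatrix}0&0&3&0\\2&0&1&0\\0&0&0&0\\1&4&0&1\end{bmatrix}.$$
The pivots are at $(1,3)$, $(2,1)$, $(4,2)$, with $d_1=3$, $d_2=6$, $d_3=24$. The
pivot rows and columns are
\begin{align*}
u_1&=(0,0,3,0\mid1,0,0,0),\\
u_2&=(6,0,0,0\mid-1,3,0,0),\\
u_3&=(0,24,0,6\mid1,-3,0,6),\\
c_1^T&=(3,1,0,0\mid0,0,1,0),\\
c_2^T&=(0,6,0,3\mid3,0,0,0),\\
c_3^T&=(0,0,0,24\mid0,6,0,0).
\end{align*}
The only nonzero row of $24Y$ is the third, $(0,0,24,0)$. The only nonzero
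column of $24Z$ is the fourth, $(0,-6,0,24)^T$. The matrix $\bar S$ has its single
$1$ in position $(3,4)$. Thus
$$L=\begin{bmatrix}3&0&0&0\\1&6&0&0\\0&0&1&0\\0&3&0&24\end{bmatrix},\quad
U=\begin{bmatrix}6&0&0&0\\0&24&0&6\\0&0&3&0\\0&0&0&1\end{bmatrix},$$
$$S=\begin{bmatrix}0&0&1/3&0\\1/18&0&0&0\\0&0&0&0\\0&1/144&0&0\end{bmatrix},$$
$$M=\begin{bmatrix}-24&72&0&0\\24&-72&0&144\\24&0&0&0\\0&0&24&0\end{bmatrix},$$
$$W=\begin{bmatrix}0&72&0&0\\0&0&-6&144\\24&0&0&0\\0&0&24&0\end{bmatrix}.$$
The factors differ from those in \cite{LSU}, where the pivots are taken in
another order and the nested minors are $2,8,24$.

\section{Conclusion}

The three equations of the LSU factorization are three blocks of the identity
\eqref{key}. Lemma~\ref{minors} keeps the triangular factors, the matrices $M$
and $W$, and the recursion inside the domain. Halving the rows gives the
complexity of matrix multiplication. Our bounds count sequential operations in
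$R$; we make no claim about sparse or parallel performance, for which the
four-block scheme of \cite{LSU} was designed.

\begin{thebibliography}{99}

\bibitem{LSU} G. Malaschonok, ``LSU factorization,'' in \emph{Proc. CSCI 2023},
pp. 472--478; arXiv:2503.13640.

\bibitem{LDU} G. Malaschonok, ``LDU factorization,'' arXiv:2011.04108, 2020.

\bibitem{M13} G. Malaschonok, ``Generalized Bruhat decomposition in commutative
domains,'' in \emph{CASC 2013}, LNCS 8136, pp. 231--242; arXiv:1702.07248.

\bibitem{MS15} G. Malaschonok and A. Scherbinin, ``Triangular decomposition of
matrices in a domain,'' in \emph{CASC 2015}, LNCS 9301; arXiv:1702.07243.

\bibitem{LEU} G. Malaschonok, ``Fast generalized Bruhat decomposition,'' in
\emph{CASC 2010}, LNCS 6244, pp. 194--202.

\bibitem{ET} I. Evtushevskaya-Konovalova and A. Tiskin,
``Communication-efficient parallel Bruhat decomposition,'' arXiv:2608.07724,
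2026.

\bibitem{DPS} J.-G. Dumas, C. Pernet and Z. Sultan, ``Fast computation of the
rank profile matrix and the generalized Bruhat decomposition,''
\emph{J. Symbolic Comput.}, vol. 83, pp. 187--210, 2017.

\bibitem{ZJ} W. Zhou and D. J. Jeffrey, ``Fraction-free matrix factors: new
forms for LU and QR factors,'' \emph{Front. Comput. Sci. China}, vol. 2,
pp. 67--80, 2008.

\bibitem{J} D. J. Jeffrey, ``LU factoring of non-invertible matrices,''
\emph{ACM Commun. Comput. Algebra}, vol. 44, pp. 1--7, 2010.

\bibitem{W} J. H. M. Wedderburn, \emph{Lectures on Matrices}. Amer. Math. Soc.,
1934.

\bibitem{B} E. H. Bareiss, ``Sylvester's identity and multistep
integer-preserving Gaussian elimination,'' \emph{Math. Comp.}, vol. 22,
pp. 565--578, 1968.

\bibitem{F} V. N. Faddeeva, \emph{Computational Methods of Linear Algebra}.
Dover, 1959.

\bibitem{BH} J. R. Bunch and J. E. Hopcroft, ``Triangular factorization and
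inversion by fast matrix multiplication,'' \emph{Math. Comp.}, vol. 28,
pp. 231--236, 1974.

\bibitem{IMH} O. H. Ibarra, S. Moran and R. Hui, ``A generalization of the fast
LUP matrix decomposition algorithm and applications,'' \emph{J. Algorithms},
vol. 3, pp. 45--56, 1982.

\bibitem{St} A. Storjohann, \emph{Algorithms for Matrix Canonical Forms},
Diss. ETH No. 13922, ETH Z\"urich, 2000.

\end{thebibliography}
\end{document}
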